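\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{The Exact Exponent of the Capacity Loss of Bandlimited Gaussian Channels at Large Peak-to-Average Power Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponential rate at which the capacity of the bandlimited white Gaussian channel approaches $W\log(1+\SNR)$ as the allowed peak-to-average power ratio (PAPR) $r$ tends to infinity. The peak constraint holds at all times, and capacity means the maximal information rate, as in Shannon's formulation. The loss is $\exp(-(1+o(1))\kappa r)$ nats per Nyquist sample, uniformly over all SNR, where $\kappa=\mathrm{artanh}(s)/(2s)$ and $s=\sqrt{1+2\,\SNR}/(1+\SNR)$. The exponent is the same as when only the Nyquist samples are constrained. As a consequence, Shannon's discrete-time upper bound can be reversed: for every $\eps>0$ there is a constant $b$ such that, at every SNR and every $r$, bandlimited waveforms of PAPR $(1+\eps)r+b$ achieve the capacity of the discrete-time channel of PAPR $r$. The proof constructs dependent symbols which have bounded energy in a sliding window and yet appear almost Gaussian through the noise. We also show that, whatever the pulse, the known lower bound from pulse amplitude modulation with independent symbols has a pre-SNR factor at most $1-e^{-3\sqrt r}$ for large $r$.
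\end{abstract}

\section{Introduction}
The bandlimited Gaussian channel (BLGC) of Shannon \cite{Shannon48} is
\begin{equation}
Y(t)=X(t)+Z(t),
\end{equation}
where the input and the white Gaussian noise occupy the band $[-W,W]$ and the noise has power $N_0W$. With average power $P$ and $\SNR\triangleq P/(N_0W)$, its capacity is $W\log(1+\SNR)$. Shannon also asked for the capacity when $|X(t)|$ must stay below a given level at all times. He obtained only bounds. His lower bound was raised by Shamai \cite{Shamai88}, by Wang, Zhou and Zhang \cite{WZZ18}, and, through a numerical evaluation of the volume of the set of admissible signals, by Peleg and Shamai \cite{PS24}. Related constraints are treated in \cite{HJC16,MS25}.

Wang, Zhou and Zhang \cite{WZZ18} joined the two constraints by limiting the peak power to $rP$, where $r$ is the peak-to-average power ratio (PAPR). They wrote the capacity of this PAPR-BLGC as
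\begin{equation}
\label{eta}
C_{\textrm{BLGC}}(r)=W\log\left(1+\eta(\SNR,r)\,\SNR\right),
\end{equation}
and bounded the unknown pre-SNR factor $\eta$ from below using pulse amplitude modulation (PAM) with independent and identically distributed (i.i.d.) symbols. Their bound shows that $\eta\to1$ as $r\to\infty$, but not how fast. Their upper bound is Shannon's. It constrains only the Nyquist samples and gives
\begin{equation}
\label{shannonUB}
C_{\textrm{BLGC}}(r)\le 2W\,C_{\textrm{DTGC}}(r),
\end{equation}
where $C_{\textrm{DTGC}}(r)$ is the capacity of Smith's discrete-time Gaussian channel (DTGC) \cite{Smith71} with the same SNR and PAPR. A bandlimited waveform with bounded samples can be arbitrarily large between them, so it is not clear how much (\ref{shannonUB}) gives away.

The closest earlier result on the speed of convergence concerns the DTGC. Polyanskiy and Wu \cite[Theorem 4]{PW14} showed that its loss decays exponentially in $r$, with an exponent between $1/2$ and $\SNR/(\sqrt{1+\SNR}-1)^2$. They also consider continuous-time multicarrier signals, for which they discard the Gaussian codewords that have a large peak. That argument pays the full probability of a Gaussian peak, so it cannot give an exponent above $1/2$.

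In this paper we find the exact exponent for the continuous-time channel. We show that $1-\eta(\SNR,r)=e^{-(1+o(1))\kappa r}$ as $r\to\infty$, uniformly over $0<\SNR<\infty$, where
\begin{equation}
\label{kappa}
\kappa=\frac{1+\SNR}{2\sqrt{1+2\,\SNR}}\,\log\frac{\sqrt{1+2\,\SNR}+1}{\sqrt{1+2\,\SNR}-1}.
\end{equation}
This exponent exceeds $1/2$ at every SNR. It is about $1.551$, $0.760$ and $0.532$ at $-10$, $0$ and $10$ dB, and it grows like $\frac12\log(2/\SNR)$ at low SNR. Our converse uses only the samples. Thus the peaks between samples cost nothing in the exponent, and (\ref{shannonUB}) is tight up to a change of $o(r)$ in the PAPR. The main work is the capacity lower bound, in which infinitely many overlapping peak constraints have to be met at the exponential cost of a single one.

In Sec. II we state the main theorem and prove the lower and upper bounds. In Sec. III we reverse (\ref{shannonUB}), show that no choice of pulse makes the bound of \cite{WZZ18} converge exponentially in $r$, and find the asymptotically least peak of a bandlimited process with many Gaussian moments. Sec. IV concludes the paper. Logarithms are natural throughout.

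\section{Capacity Bounds for PAPR-BLGC}
We use the definition of capacity in \cite{Shannon48,WZZ18}:
\begin{equation}
\label{cap}
C_{\textrm{BLGC}}(r)=2W\sup\ \liminf_{N\to\infty}\frac{I(\mathbf X;\mathbf Y)}{2N+1},
\end{equation}
where $\mathbf X$ and $\mathbf Y$ are the Nyquist samples with indices $-N,\dots,N$. The supremum is over processes whose paths are bandlimited to $[-W,W]$ and which satisfy
\begin{equation}
\label{papr}
\limsup_{L\to\infty}\frac1{2L}\E\int_{-L}^LX^2(t)\dd t\le P,\qquad X^2(t)\le rP\quad\text{for all }t\in\R.
\end{equation}
As usual, the average power constraint is understood to hold for the samples as well. This is automatic for wide-sense stationary inputs, such as those constructed below. All our bounds also hold with $\limsup$ in (\ref{cap}). Define the losses per sample by
\begin{equation}
\Delta(r)\triangleq\frac12\log(1+\SNR)-\frac{C_{\textrm{BLGC}}(r)}{2W},\qquad
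\Delta_{\textrm{DT}}(r)\triangleq\frac12\log(1+\SNR)-C_{\textrm{DTGC}}(r).
\end{equation}

\emph{Theorem 1}: For every $\eps>0$ there is $r_0(\eps)$ such that, for all $r\ge r_0(\eps)$ and all $\SNR>0$,
\begin{equation}
\label{main}
e^{-(1+\eps)\kappa r}\le\Delta_{\textrm{DT}}(r)\le\Delta(r)\le e^{-(1-\eps)\kappa r},
\end{equation}
where $\kappa$ is given by (\ref{kappa}). The same outer bounds hold for $1-\eta(\SNR,r)$.

From now on $2W=1$ and $P=1$, so the noise samples are i.i.d. with variance $\sigma^2=1/\SNR$. Put
\begin{equation}
\rho=\frac{\SNR}{1+\SNR},\qquad s=\sqrt{1-\rho^2},\qquad\omega=\mathrm{artanh}\,s.
\end{equation}
Then $\cosh\omega=1/\rho$, $\sinh\omega=s/\rho$ and $\kappa=\omega/(2s)$. As a function of $\rho$, the exponent $\kappa$ decreases to $1/2$ as $\rho\uparrow1$, and
\begin{equation}
\label{rhokappa}
\log(1/\rho)\le\omega\le2\kappa.
\end{equation}
Uniformity matters below. Constants implied by $\lesssim$, and thresholds implied by the word ``large'', depend only on the parameters declared fixed. They never depend on $\rho$.

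Let $\gamma$ be the standard Gaussian measure in any dimension and $\|\cdot\|$ the norm of $L^2(\gamma)$. The letter $\zeta$, with or without an index, denotes independent standard Gaussians. Let $h_\alpha$ be the orthonormal Hermite polynomials and $f_\alpha=\int fh_\alpha\dd\gamma$. Densities in Sec. II-A are taken with respect to $\gamma$. If $U$ has density $f$, then the normalized output $\sqrt\rho\,U+\sqrt{1-\rho}\,\zeta$ has density
\begin{equation}
Tf=\sum_\alpha\rho^{|\alpha|/2}f_\alpha h_\alpha.
\end{equation}
The operator $T$ is self-adjoint, contracts $\|\cdot\|$, and preserves constant upper and lower bounds. Mehler's formula \cite{Szego} states that, in one dimension and for $0<t<1$,
\begin{equation}
\label{mehler}
\sum_{k\ge0}t^k|h_k(x+iy)|^2=\frac1{\sqrt{1-t^2}}\exp\left(\frac{t\,x^2}{1+t}+\frac{t\,y^2}{1-t}\right).
\end{equation}
The use of Hermite moments to bound a gap to Gaussian capacity goes back to Wu and Verd\'u \cite{WV10}; see also \cite{PW20}.

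\subsection{Symbol Design}
We first show that the Gaussian mass outside a ball can be moved inside it with very little effect on the output. This rests on a restricted-range inequality, in the spirit of those of Mhaskar and Saff \cite{MS85} for weighted polynomials. A bound on the Hermite coefficients takes the place of a bound on the degree.

\emph{Lemma 1}: Fix $d\ge1$, $\delta>0$ and $\rho_0<1$. There is $c>0$ such that, for large $a$, all $\rho\le\rho_0$, and every polynomial $p$ on $\R^d$ with $\sum_\alpha\rho^{-|\alpha|}p_\alpha^2\le1$,
\begin{equation}
\label{range}
\int_{|x|>(1+\delta)a}|p|\dd\gamma\le e^{-ca^2}\left(\int_{|x|\le a}|p|\dd\gamma+e^{-\kappa a^2/2}\right).
\end{equation}

\emph{Proof}: Note that $s$ and $\omega$ are bounded away from zero. Take a unit vector $u\in\R^d$ and put $G(z)=p(zu)e^{-z^2/2}$ for $z=x+iy\in\mathbb C$. By the Cauchy--Schwarz inequality and (\ref{mehler}) in each coordinate,
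\begin{equation}
\label{G}
|G(z)|\le s^{-d/2}\exp\left(-\frac{x^2}{2(1+\rho)}+\frac{y^2}{2(1-\rho)}\right).
\end{equation}
Let $M$ be the larger of $\max_{[-a,a]}|G|$ and $s^{-d/2}e^{-\kappa a^2/2}$. We claim that, for $0\le\xi\le\omega/2$ and real $\theta$,
\begin{equation}
\label{majorant}
\log|G(a\cosh(\xi+i\theta))|\le\log M+\frac{a^2}{4s}\left(2\xi-\sinh2\xi\,\cos2\theta\right).
\end{equation}
The left side is subharmonic in $\xi+i\theta$, the right side is harmonic, and both are periodic in $\theta$. It is therefore enough to check the two boundary lines. For $\xi=0$ the claim holds by the choice of $M$. For $\xi=\omega/2$ we have $x^2=a^2\frac{1+\rho}{2\rho}\cos^2\theta$ and $y^2=a^2\frac{1-\rho}{2\rho}\sin^2\theta$, so the exponent in (\ref{G}) is $-\frac{a^2}{4\rho}\cos2\theta$. The right side of (\ref{majorant}) is then $\log M+\kappa a^2/2-\frac{a^2}{4\rho}\cos2\theta$, and the claim follows.

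We draw two conclusions. First, there is $c>0$, depending only on $\delta$ and $\rho_0$, such that
\begin{equation}
\label{decay}
|G(x)|\le Me^{-cx^2}\qquad\text{for real }x\text{ with }|x|\ge(1+\delta)a.
\end{equation}
If $|x|=a\cosh\xi$ with $\xi\le\omega/2$, this follows from (\ref{majorant}), because $(\sinh2\xi-2\xi)/\cosh^2\xi$ is bounded away from zero when $\cosh\xi\ge1+\delta$. If $|x|\ge a\cosh(\omega/2)$, it follows from (\ref{G}), because
\[
\frac{\kappa a^2}2=\frac{\omega}{\sinh\omega}\cdot\frac{a^2}{4\rho}\le\frac{\omega}{\sinh\omega}\cdot\frac{x^2}{2(1+\rho)}
\]
and $\omega/\sinh\omega$ is bounded away from one.

Second, (\ref{majorant}) gives $|G|\lesssim M$ in the ellipse $\xi\le a^{-2}$, which contains all points within distance $a^{-3}/2$ of $[-a,a]$. By Cauchy's estimate, $|G'|\lesssim a^3M$ on $[-a,a]$. If $M=\max_{[-a,a]}|G|$, then $|G|\ge M/2$ on a subinterval of length at least a constant times $a^{-3}$. Hence, whichever term defines $M$,
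\begin{equation}
\label{nik}
M\lesssim a^{3d}\int_{-a}^a|G(x)||x|^{d-1}\dd x+e^{-\kappa a^2/2}.
\end{equation}
Multiply (\ref{decay}) by $|x|^{d-1}$, integrate over $|x|>(1+\delta)a$, insert (\ref{nik}), and integrate over $u$. This gives (\ref{range}) with $e^{-ca^2}$ replaced by $e^{-c(1+\delta)^2a^2}$ times a polynomial in $a$, which is smaller for large $a$. \done

\emph{Lemma 2}: Fix $d\ge1$, $K\ge1$ and $0<\eps<1$. For large $A$, every $\rho\in(0,1)$, and every measurable $f$ on $\R^d$ with $|f|\le K$, there is a function $\phi$ such that
\begin{enumerate}
\item $\phi=-f$ for $|x|>A$, and $|\phi|\le1/K$ for $|x|\le A$;
\item $\phi_\alpha=0$ for $|\alpha|\le2$;
\item $\|T\phi\|^2\le e^{-(1-\eps)\kappa A^2}$.
\end{enumerate}

\emph{Proof}: Put $a^2=(1-\eps/2)A^2$. Let $\mathcal C$ be the set of functions equal to $-f$ for $|x|>A$ and at most $1/(2K)$ in absolute value elsewhere. We first find $\phi\in\mathcal C$ with
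\begin{equation}
\label{pre}
\|T\phi\|\le e^{-\kappa a^2/2}.
\end{equation}
Choose $\rho_0<1$ with $(1-\eps/2)\kappa(\rho_0)<1/2$. For $\rho>\rho_0$, take $\phi=0$ on $|x|\le A$. Then $\|T\phi\|^2\le K^2\gamma(|x|>A)$, which gives (\ref{pre}) for large $A$.

Now let $\rho\le\rho_0$. The set $T\mathcal C$ is convex and weakly compact in $L^2(\gamma)$, so
\[
\min_{\phi\in\mathcal C}\|T\phi\|=\sup_{\|w\|\le1}\ \min_{\phi\in\mathcal C}\int\phi\,Tw\dd\gamma.
\]
By density we may restrict $w$ to polynomials. Then $p=Tw$ satisfies the hypothesis of Lemma 1, and the inner minimum is at most
\[
K\int_{|x|>A}|p|\dd\gamma-\frac1{2K}\int_{|x|\le A}|p|\dd\gamma.
\]
By Lemma 1 with $1+\delta=A/a$, this is at most $e^{-\kappa a^2/2}$ once $Ke^{-ca^2}\le1/(2K)$. This proves (\ref{pre}).

It remains to secure 2). By (\ref{pre}) and (\ref{rhokappa}), $|\phi_\alpha|\le e^{2\kappa-\kappa a^2/2}$ for $|\alpha|\le2$. The Gram matrix of these $h_\alpha$ over the unit ball is invertible. So there is a function $q$, quadratic on the unit ball and zero outside it, with $q_\alpha=\phi_\alpha$ for $|\alpha|\le2$ and $\sup|q|\lesssim e^{2\kappa-\kappa a^2/2}$. Since $\kappa>1/2$, the function $\phi-q$ has all three properties for large $A$. \done

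It is not enough to apply Lemma 2 to independent blocks of symbols. A pulse centered at a block boundary sees two blocks, whose energies can add up to $2A^2$, and the resulting bound has only half the exponent. We therefore separate the blocks by randomly placed stretches of small energy. A parity check guarantees that such stretches occur at bounded distances while hiding them from the output. This is the familiar construction of $n$ dependent bits of which any $n-1$ are independent.

\emph{Lemma 3}: Fix an integer $\ell\ge1$ and $0<\eps\le1/2$. For large $A$ and every $\rho\in(0,1)$ there are uncorrelated random variables $\{U_k\}_{k\in\mathbb Z}$ of mean zero and variance one such that
\begin{equation}
\label{window}
U_k^2+U_{k+1}^2+\dots+U_{k+\ell}^2\le(1+\eps^2)A^2\qquad\text{for all }k.
\end{equation}
Moreover, for every finite interval $I\subset\mathbb Z$, the law $P_I$ of the outputs $V_k=\sqrt\rho\,U_k+\sqrt{1-\rho}\,\zeta_k$, $k\in I$, satisfies
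\begin{equation}
\label{KLsym}
D(P_I\|\gamma)\lesssim|I|\,e^{-(1-\eps)\kappa A^2}.
\end{equation}

\emph{Proof}: Divide $\mathbb Z$ into \emph{cells} of $\ell$ consecutive indices, and the cells into \emph{groups} of $n=\lceil2/\eps^2\rceil$ consecutive cells. Apply Lemma 2 on $\R^\ell$ with $f=1$, $K=2$, radius $\eps A$, and $1/2$ in place of $\eps$. We get $\phi$ with $\|T\phi\|^2\le e^{-\kappa\eps^2A^2/2}$. Both $1+\phi$ and $1-\phi$ are probability densities with mean zero and identity covariance. The first, which we call \emph{quiet}, vanishes for $|x|>\eps A$. The second, which we call \emph{loud}, lies between $1/2$ and $2$.

\emph{First stage.} Independently in each group, label the cells quiet or loud, uniformly among the labelings with an odd number of quiet cells. Given the labels, draw the cells independently from the corresponding densities. Let $b_i=1$ for a quiet cell and $b_i=-1$ for a loud one. In a group, $\prod_i(-b_i)=-1$, while the product over any nonempty proper subset has mean zero. The density of a group is therefore
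\begin{equation}
\label{parity}
\E\prod_{i=1}^n\bigl(1+b_i\phi(x_i)\bigr)=1-\prod_{i=1}^n\bigl(-\phi(x_i)\bigr).
\end{equation}
Its output density has squared norm $1+\|T\phi\|^{2n}\le1+e^{-\kappa A^2}$. Let $Q_I$ be the law of the outputs in $I$ at this stage. The groups are independent, at most $|I|$ of them meet $I$, and taking marginals contracts the norm. Hence
\begin{equation}
\label{stage1}
\log\int\left(\frac{\mathrm dQ_I}{\mathrm d\gamma}\right)^2\dd\gamma\le|I|\,e^{-\kappa A^2}.
\end{equation}

\emph{Second stage.} Every group contains a quiet cell. So every maximal run of loud cells consists of $m\le2n-2$ cells. Given the labels, the run has density $f_m=(1-\phi)^{\otimes m}$, which lies between $4^{-n}$ and $4^n$. Apply Lemma 2 on $\R^{m\ell}$ with $f=f_m$, $K=4^n$ and radius $A$, and call the result $\phi_m$. Then $f_m+\phi_m$ is a probability density which vanishes for $|x|>A$ and has mean zero and identity covariance.

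We define $\{U_k\}$ as follows. Draw the labels as before. Given the labels, draw each quiet cell from $1+\phi$ and each run of $m$ loud cells from $f_m+\phi_m$, all independently. The first and second moments are as required. Any $\ell+1$ consecutive symbols lie in two adjacent cells. Either both cells belong to one run, or one of them is quiet. This proves (\ref{window}).

Since $Tf_m\ge4^{-n}$, the divergence between the two output laws of a run is at most
\[
\int\frac{(T\phi_m)^2}{Tf_m}\dd\gamma\le4^ne^{-(1-\eps)\kappa A^2}.
\]
The labels have the same law in both stages, and at most $|I|$ runs meet $I$. Convexity of divergence, its additivity given the labels, and data processing give
\begin{equation}
\label{stage2}
D(P_I\|Q_I)\le4^n|I|\,e^{-(1-\eps)\kappa A^2}.
\end{equation}
Finally, the variational inequality $\E_P F\le D(P\|Q)+\log\E_Qe^F$, with $F=\log(\mathrm dQ_I/\mathrm d\gamma)$, gives
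\[
D(P_I\|\gamma)=D(P_I\|Q_I)+\E_{P_I}F\le2D(P_I\|Q_I)+\log\int\left(\frac{\mathrm dQ_I}{\mathrm d\gamma}\right)^2\dd\gamma.
\]
Now (\ref{KLsym}) follows from (\ref{stage1}) and (\ref{stage2}). \done

\subsection{Pulse Design}
The input spectrum must be flat up to the band edge, but the sinc pulse is not absolutely summable. We use one smooth pulse for most of the band, and fill the remainder with infinitely many weak narrowband layers. Together they form a tight frame of the type introduced by Daubechies, Grossmann and Meyer \cite{DGM86}.

Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $\pi/2$ on $[1,\infty)$. The function $v(x)=\sin\vartheta(2x)\cos\vartheta(x)$ is smooth and supported in $[1/4,1]$, and $v^2(x)=\sin^2\vartheta(2x)-\sin^2\vartheta(x)$. For $0<\beta\le1/4$ and $j\ge1$, put $\beta_j=2^{1-j}\beta$ and
\[
\hat g(f)=\sin\vartheta\left(\frac{1/2-|f|}{\beta}\right),\qquad w(t)=\int v(x)e^{-2\pi ixt}\dd x.
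\]
The pulses $g$ and $w$ are Schwartz functions, and $g$ is real. By telescoping,
\begin{equation}
\label{unity}
\hat g^2(f)+\sum_{j\ge1}v^2\left(\frac{1/2-|f|}{\beta_j}\right)=1\qquad\text{for }|f|<\frac12.
\end{equation}
Let $\{U_{j,k}\}_{k\in\mathbb Z}$, $j\ge0$, be independent copies of the sequence in Lemma 3. Our input is $X=\sum_{j\ge0}X_j$, where
\begin{equation}
\label{input}
\begin{split}
X_0(t)&=\sum_kU_{0,k}\,g(t-k),\\
X_j(t)&=\sqrt{2\beta_j}\ \mathrm{Re}\sum_k\left(U_{j,2k}+iU_{j,2k+1}\right)e^{i\pi t}\,w(\beta_jt-k),\qquad j\ge1.
\end{split}
\end{equation}

\emph{Lemma 4}: For $0<\eps\le1/2$ one can choose $\beta$ and $\ell$, depending only on $\eps$, so that $X$ is bandlimited to $[-1/2,1/2]$, has mean zero and covariance $\mathrm{sinc}(t-t')$, and satisfies $|X(t)|\le(1+3\eps)A$ for all $t$.

\emph{Proof}: Each of $\hat g$ and $v$ is supported in an interval of length one. Parseval's identity for Fourier series gives
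\[
\sum_kg(t-k)g(t'-k)=\int\hat g^2(f)e^{2\pi if(t-t')}\dd f,\qquad
\sum_kw(t-k)\overline{w(t'-k)}=\int v^2(x)e^{-2\pi ix(t-t')}\dd x.
\]
The symbols are uncorrelated with unit variance. So each $X_j$ is wide-sense stationary, and its power spectral density is the corresponding term of (\ref{unity}). This gives the covariance of $X$.

Put $A'=\sqrt{1+\eps^2}\,A$ and $S_w=\sup_t\sum_k|w(t-k)|<\infty$. By (\ref{window}), $|U_{j,2k}+iU_{j,2k+1}|\le A'$. Hence, for $\beta$ small enough,
\[
\sum_{j\ge1}|X_j(t)|\le A'S_w\sum_{j\ge1}\sqrt{2\beta_j}\le\eps A'.
\]
With this $\beta$, choose $\ell$ so that $\sum_{|t-k|>\ell/2}|g(t-k)|\le\eps$ for all $t$. These terms contribute at most $\eps A'$ to $|X_0(t)|$. The other terms involve at most $\ell+1$ consecutive symbols. Since $\sum_kg^2(t-k)=\int\hat g^2\le1$, they contribute at most $A'$, by (\ref{window}) and the Cauchy--Schwarz inequality. Thus
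\[
|X(t)|\le(1+2\eps)A'\le(1+3\eps)A.
\]
Every term in (\ref{input}) is bandlimited to $[-1/2,1/2]$. The series converges absolutely, boundedly and locally uniformly, so $X$ is bandlimited as well. \done

\subsection{Capacity Lower Bound}
Evaluating the information rate of (\ref{input}) gives the following result.

\emph{Proposition 1}: Fix $0<\eps\le1/2$. For large $A$ and all $\SNR>0$,
\begin{equation}
\label{LB}
\Delta\left((1+3\eps)^2A^2\right)\lesssim e^{-(1-\eps)\kappa A^2}.
\end{equation}

\emph{Proof}: By Lemma 4, the input (\ref{input}) satisfies (\ref{papr}) with $r=(1+3\eps)^2A^2$. Write its sample vector as $\mathbf X=\sum_aU_a\mathbf v_a$, where $a$ runs over the symbols of all layers and $\mathbf v_a\in\R^{2N+1}$. The covariance in Lemma 4 shows that $\sum_a\mathbf v_a\mathbf v_a^{\mathsf T}$ is the identity. We may therefore realize the noise as $\mathbf Z=\sigma\sum_a\zeta_a\mathbf v_a$.

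Let $J=\lfloor\frac12\log_2N\rfloor$. Call a symbol \emph{near} if it occurs in a term of (\ref{input}) with $j=0$ and $|k|\le2N$, or with $1\le j\le J$ and $|k|\le2N\beta_j$. The near symbols form an interval in each layer, and there are at most $8N+2J+1$ of them. Let $\mathbf X'$ be obtained from $\mathbf X$ by replacing all other symbols with independent standard Gaussians.

The vector $\sqrt\rho\,(\mathbf X'+\mathbf Z)$ equals $\sum_{a\text{ near}}V_a\mathbf v_a$ plus an independent Gaussian vector. It would be standard Gaussian if the near $V_a$ were i.i.d. standard Gaussian. By data processing, independence of the layers and (\ref{KLsym}), its divergence $D_N$ from $\gamma$ satisfies $D_N\lesssim Ne^{-(1-\eps)\kappa A^2}$. Since $\mathbf X'$ has mean zero and identity covariance,
\begin{equation}
\label{hybrid}
I(\mathbf X';\mathbf X'+\mathbf Z)=\frac{2N+1}2\log(1+\SNR)-D_N.
\end{equation}

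Next, $\mathbf B=\mathbf X'-\mathbf X$ satisfies $\E|\mathbf B|^2=o(N)$. Indeed, the layers $j>J$ have total variance at most $\sum_{j>J}2\beta_j\to0$. In the other layers, for $|t|\le N$, the replaced symbols multiply $g$ at arguments of size at least $N$, or $w$ at arguments of size at least $N\beta_J\ge\beta\sqrt N$. Their total variance tends to zero uniformly in $|t|\le N$.

Split $\mathbf Z$ into independent white Gaussian vectors $\mathbf Z_1$ and $\mathbf Z_2$ of variances $(1-\lambda)\sigma^2$ and $\lambda\sigma^2$, where $0<\lambda<1$. Then
\begin{align*}
I(\mathbf X';\mathbf X'+\mathbf Z)&\le I(\mathbf X,\mathbf B;\mathbf X+\mathbf Z_1,\mathbf B+\mathbf Z_2)
\le I(\mathbf X;\mathbf X+\mathbf Z_1)+I(\mathbf B;\mathbf B+\mathbf Z_2)\\
&\le I(\mathbf X;\mathbf X+\mathbf Z)+\frac{2N+1}2\log\frac1{1-\lambda}+\frac{\E|\mathbf B|^2}{2\lambda\sigma^2}.
\end{align*}
The last step uses the Gaussian capacity bound for $\mathbf B$, and the fact that adding $\mathbf Z_2$ to $\mathbf X+\mathbf Z_1$ does not decrease differential entropy. Divide by $2N+1$, let $N\to\infty$ with $A$ and the SNR held constant, and then let $\lambda\to0$. With (\ref{hybrid}), this proves (\ref{LB}). \done

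\subsection{Capacity Upper Bound}
As in \cite{PW14}, we bound the divergence of a single output sample from the Gaussian law. The tail event used there is replaced by a test function built from a few consecutive Hermite polynomials. Let $Y^*\sim\mathcal N(0,1/\rho)$ be the output for a standard Gaussian input.

\emph{Proposition 2}: Fix $\eps>0$. For large $A$, all $\SNR>0$, and every real random variable $X$ with $|X|\le A$, the output $Y=X+\sigma\zeta$ satisfies
\begin{equation}
\label{UB}
D(P_Y\|P_{Y^*})\ge e^{-(1+\eps)\kappa A^2}.
\end{equation}

\emph{Proof}: It suffices to treat $\rho\le\rho_0$ for each fixed $\rho_0<1$. Indeed, by data processing the divergence at $\rho>\rho_0$ is at least that at $\rho_0$, and $\kappa(\rho_0)/\kappa(\rho)\le2\kappa(\rho_0)$, which is arbitrarily close to one when $\rho_0$ is. It also suffices to obtain $1+3\eps$ in place of $1+\eps$, for $\eps\le1/2$.

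Fix an integer $m$ with $(1-1/m)\sqrt{1+\eps}>1$. Put $n=\lceil(1+\eps)A^2/(4s)\rceil$ and
\begin{equation}
\label{packet}
p=\frac1{\sqrt m}\sum_{k=n-m}^{n-1}h_k,\qquad F(z)=(z-A)\,p^2(z/\sqrt s)\,e^{-(1/s-1)z^2/2}.
\end{equation}
We have $\|p\|=1$. The recurrence $xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ gives
\begin{equation}
\label{mean}
\int xp^2\dd\gamma\ge2(1-1/m)\sqrt{n-m}.
\end{equation}
Hence $\E F(\zeta)=\sqrt s\int(\sqrt s\,x-A)p^2\dd\gamma\ge1$ for large $A$. On the other hand, $F(X)\le0$.

We move this test to the output by setting $\psi(u)=\E F(u+i\sigma\zeta)$. The function $F$ is a polynomial times $e^{-bx^2/2}$, where $b=1/s-1$. Since $s>1-\rho$, we have $0<b<\sigma^{-2}$. So the Fourier transform of $\psi$ at angular frequency $\lambda$ is that of $F$ times $e^{\sigma^2\lambda^2/2}$, and it is integrable. It follows that $\E\psi(x+\sigma\zeta)=F(x)$, and therefore
\begin{equation}
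\label{signal}
\E\psi(Y^*)-\E\psi(Y)\ge1.
\end{equation}

We now bound $\psi$. The polynomial $(\sqrt s\,x-A)p(x)$ has degree $n$ and norm at most $2\sqrt n+A\lesssim A$. Apply the Cauchy--Schwarz inequality to its Hermite expansion and to that of $p$, and use $\sum_{k\le n}|h_k|^2\le t^{-n}\sum_kt^k|h_k|^2$. With $\tau=(1-t)/(1+t)$, (\ref{mehler}) gives
\[
|F(x+iy)|\lesssim\frac{A\,t^{-n}}{\sqrt{1-t^2}}\exp\left[\left(1-\frac\tau s\right)\frac{x^2}2+\left(\frac1{s\tau}-1\right)\frac{y^2}2\right].
\]
For $t=e^{-\omega}$ we have $\tau=s/(1+\rho)=(1-\rho)/s$. For $t=e^{-2\omega}$ we have $\tau=s$ and $s^{-2}-1\le1/(2\sigma^2)$. These two choices give
\begin{align}
|F(x+iy)|&\lesssim A\,e^{\omega n}\exp\left(\frac{\rho x^2}{2(1+\rho)}+\frac{y^2}{2\sigma^2}\right),\label{F1}\\
|F(x+iy)|&\lesssim A\,e^{2\omega n}\exp\left(\frac{y^2}{4\sigma^2}\right).\label{F2}
\end{align}
By (\ref{F2}), $\sup_{\R}|\psi|\lesssim Ae^{2\omega n}$. The same bound lets us shift the line of integration: for any real $x$,
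\[
\psi(u)=\frac1{\sigma\sqrt{2\pi}}\int F(x+iy)\,e^{(x+iy-u)^2/(2\sigma^2)}\dd y.
\]
Bound $|F|$ by the geometric mean of (\ref{F1}) and (\ref{F2}) with weights $1-\eps$ and $\eps$, and choose $x=(1+\rho)u/2$. The integrand decays like $e^{-\eps y^2/(4\sigma^2)}$, and we obtain
\[
|\psi(u)|\lesssim A\,e^{(1+\eps)\omega n}\exp\left(\frac{(1-\eps)\rho(1+\rho)+\rho(1-\rho)}8\,u^2\right)
\le A\,e^{(1+\eps)\omega n}\,e^{(1-\eps/2)\rho u^2/4}.
\]
Since $\sqrt\rho\,Y^*$ is standard Gaussian, there is $M\lesssim Ae^{(1+\eps)\omega n}$ such that $\E\psi^2(Y^*)\le M^2$ and $\sup|\psi|\le M^2$.

Let $f$ and $f_*$ be the Lebesgue densities of $Y$ and $Y^*$, and put $H^2=\int(\sqrt f-\sqrt{f_*})^2$. From (\ref{signal}) and the identity
\[
f-f_*=(\sqrt f-\sqrt{f_*})^2+2\sqrt{f_*}\,(\sqrt f-\sqrt{f_*})
\]
we get $1\le M^2H^2+2MH$, so $MH\ge\sqrt2-1$. Divergence is at least $H^2$, and
\[
M^2\lesssim A^2e^{2(1+\eps)\omega n}\le A^2e^{(1+\eps)^2\kappa A^2+6\kappa}.
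\]
As $(1+\eps)^2<1+3\eps$ and $\kappa>1/2$, the divergence is at least $e^{-(1+3\eps)\kappa A^2}$ for large $A$. \done

\emph{Proof of Theorem 1}: The last inequality in (\ref{main}) follows from Proposition 1 with a smaller $\eps$; the constant is absorbed because $\kappa>1/2$. The middle inequality is (\ref{shannonUB}). It holds because the sampled channel is memoryless and the DTGC capacity is concave and continuous in the average power. For the first inequality, note that a scalar input with $\E X^2\le1$ satisfies
\begin{equation}
\label{gapKL}
\frac12\log(1+\SNR)-I(X;Y)=D(P_Y\|P_{Y^*})+\frac\rho2\left(1-\E X^2\right)\ge D(P_Y\|P_{Y^*}),
\end{equation}
and apply Proposition 2 with $A^2=r$. Finally, (\ref{eta}) gives $1-\eta=(1-e^{-2\Delta})/\rho$. For $\Delta\le1/2$ this lies between $\Delta$ and $2e^{2\kappa}\Delta$, by (\ref{rhokappa}). The factor $2e^{2\kappa}$ is absorbed in the same way. \done

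\emph{Remark}: For a complex baseband input with average power $P$, envelope constraint $|X(t)|^2\le rP$ and circular white noise, (\ref{main}) holds with $2\kappa$ in place of $\kappa$. Normalize $P=2$, so that the peak amplitude is $\sqrt{2r}$. For the lower bound on capacity, keep the real waveforms that multiply the individual symbols in (\ref{input}). Modulate each by a complex symbol formed from two consecutive terms of one sequence from Lemma 3, with $2\ell+1$ in place of $\ell$. The estimates in Lemma 4 then bound the envelope, and the proof of Proposition 1 applies to the real and imaginary samples together. For the upper bound, use the two-dimensional form of (\ref{gapKL}) and apply Proposition 2 to the real part.

\section{Consequences for Bandlimited Signaling}

\subsection{Reversing Shannon's Upper Bound}
Because Theorem 1 is uniform in the SNR, it yields a comparison that holds for all channel parameters.

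\emph{Proposition 3}: For every $\eps>0$ there is $b(\eps)<\infty$ such that, for all $r>0$ and all $\SNR>0$,
\begin{equation}
C_{\textrm{BLGC}}(r)\le2W\,C_{\textrm{DTGC}}(r)\le C_{\textrm{BLGC}}\bigl((1+\eps)r+b(\eps)\bigr).
\end{equation}

\emph{Proof}: The first inequality is (\ref{shannonUB}). Choose $\delta>0$ with $(1-\delta)(1+\eps)\ge1+\delta$, and put $r'=r+r_0(\delta)$. By Theorem 1,
\[
\Delta((1+\eps)r')\le e^{-(1+\delta)\kappa r'}\le\Delta_{\textrm{DT}}(r')\le\Delta_{\textrm{DT}}(r).
\]
So $b(\eps)=(1+\eps)r_0(\delta)$ works. \done

\subsection{The Limit of Pulse Optimization}
Let $g$ now be any real pulse of unit energy bandlimited to $[-1/2,1/2]$. The lower bound on $\eta$ in \cite[Proposition 1]{WZZ18} is $\eta_g(r)=\mathcal G e^{2h}/(2\pi e)$, where
\[
\mathcal G=\exp\int_{-1/2}^{1/2}\log|\hat g(f)|^2\dd f,\qquad\mathcal S=\sup_t\sum_k|g(t-k)|,
\]
and $h$ is the largest differential entropy of a symbol $U$ with $\E U^2\le1$ and $|U|\le\sqrt r/\mathcal S$. The best pulse is left open in \cite{WZZ18}. We show that even the best one converges far more slowly than the capacity does.

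\emph{Proposition 4}: For all $r$ above an absolute constant and every such pulse, $1-\eta_g(r)\ge e^{-3\sqrt r}$.

\emph{Proof}: Put $\delta=-\log\eta_g(r)$ and $a=\sqrt r/\mathcal S$. We may assume that $\delta$ is below a small absolute constant. It is the sum of the nonnegative terms $-\log\mathcal G$ and $\log(2\pi e)-2h$. The second term is at least $2D(P_U\|\gamma)\ge\gamma(|x|>a)$. Hence $a^2\ge\log(1/\delta)$.

The first term is the divergence of the uniform density on the band from $|\hat g|^2$. By Pinsker's inequality these densities are within $\sqrt{2\delta}$ in $L^1$. So
\[
R(t)=\int|\hat g(f)|^2e^{2\pi ift}\dd f=\sum_kg(k+t)g(k)
\]
is within $\sqrt{2\delta}$ of $\mathrm{sinc}(t)$ for all $t$. It follows that
\[
\mathcal S^2\ge\sum_j|R(j+\tfrac12)|\ge\sum_{0\le j<\delta^{-1/2}}\left(\frac1{\pi(j+1/2)}-\sqrt{2\delta}\right)\ge\frac1{2\pi}\log\frac1\delta-3\ge\frac17\log\frac1\delta.
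\]
Thus $r=a^2\mathcal S^2\ge\frac17\log^2(1/\delta)$, and $1-\eta_g(r)\ge\delta/2\ge\frac12e^{-\sqrt{7r}}\ge e^{-3\sqrt r}$. \done

\subsection{Bounded Waveforms With Gaussian Moments}
Gauss--Hermite quadrature matches the first $k$ moments of one standard Gaussian variable with peak power $(2+o(1))k$ \cite{Szego,WV10}. The low-SNR limit of our construction does the same for a whole bandlimited process. Let $r_k$ be the infimum of those $r$ for which some process bandlimited to $[-1/2,1/2]$ satisfies $X^2(t)\le r$ for all $t$ and has the same joint moments, up to order $k$, as the centered Gaussian process with covariance $\mathrm{sinc}(t-t')$.

\emph{Proposition 5}: $r_k/k\to2$ as $k\to\infty$.

\emph{Proof}: Take $p$ as in (\ref{packet}) with $n=\lfloor(k+1)/2\rfloor$ and $m$ fixed. The polynomial $(x-\sqrt r)p^2(x)$ has degree at most $k$ and is nonpositive at $x=X(0)$. By (\ref{mean}), $\sqrt{r_k}\ge2(1-1/m)\sqrt{n-m}$. As $m$ is arbitrary, $\liminf r_k/k\ge2$.

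For the other direction, hold $A$ and $f$ constant in Lemma 2 and let $\rho\to0$. By (\ref{rhokappa}), $\phi_\alpha^2\le\rho^{(1-\eps)A^2/2-|\alpha|}$. A weak limit point of $\phi$ in $L^2(\gamma)$ therefore has properties 1) and 2), and its coefficients vanish for $|\alpha|<(1-\eps)A^2/2$. Use such limits in the construction of Lemma 3, first for $\phi$ and then for each $\phi_m$. The product on the right of (\ref{parity}) is then orthogonal to all polynomials of degree less than $n\eps^2A^2/4$, where $n$ is again the group size; this number is at least $A^2/2$. The second stage preserves all moments of order less than $(1-\eps)A^2/2$. So the symbols have the joint moments of i.i.d. standard Gaussians below that order. The series (\ref{input}) converges absolutely, so $X$ has the required moments below the same order, and $|X|\le(1+3\eps)A$ by the proof of Lemma 4. Hence $\limsup r_k/k\le2(1+3\eps)^2/(1-\eps)$. Let $\eps\to0$. \done

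\section{Conclusion}
We have found the exact exponent of the capacity loss caused by a large PAPR constraint on the bandlimited Gaussian channel, uniformly in the SNR. At a given SNR, a loss of $\Delta$ nats per Nyquist sample requires, and is achieved with, a PAPR of $(1+o(1))\kappa^{-1}\log(1/\Delta)$ as $\Delta\to0$. To this order it makes no difference whether the constraint applies to the samples or to the whole waveform.

We have not made $r_0(\eps)$ or $b(\eps)$ explicit, and the results do not improve the numerical bounds for small $r$, where the problem becomes Shannon's peak-limited one. The size of the $o(r)$ term that separates the continuous-time and discrete-time channels also remains open.

\end{document}
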